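# On the Localization of the Overlap in Hopfield Models with Correlated Patterns

Claude

*Autonomous unpublished manuscript*

Keywords: Hopfield model, Markov chains, Gibbs measures, localization, rearrangement inequalities

AMS Subject Classification: 82C32 (Primary), 82B44, 60E15, 60K35 (Secondary)

Short title: Localization in Hopfield Models

**Abstract**

We ask what the standard Hopfield model remembers, in equilibrium, of a film. The patterns are independent across neurons and form, at each neuron, a symmetric Markov chain with correlation $\rho\in(0,1)$. We show that the network remembers a single scene, for every $\rho$ and every inverse temperature $\beta>\beta_c=(1-\rho)/(1+\rho)$, zero temperature included. If the number of patterns is large and at most a small multiple of the number of neurons, the overlap vector is close, up to sign, to a positive unimodal profile whose width does not grow with the film. At sufficiently small load, a weak cue centers the scene at any prescribed pattern away from the ends of the film. If $\beta/\beta_c$ is bounded away from one, the largest overlap in a long film is bounded below uniformly in $\rho$, up to a load which is also independent of $\rho$. For fixed $\rho$ we determine the profile as $\beta\downarrow\beta_c$.

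## 1 Introduction

An associative memory turns a list of patterns into the preferred states of a spin system. In Hopfield's model [Ho82] the patterns $\xi^1,\dots,\xi^M$ and the configurations $\sigma$ belong to $\{-1,+1\}^N$, and the Hamiltonian is

$$H_N(\sigma)=-\frac N2\|m_N(\sigma)\|^2,\qquad m_N^\mu(\sigma)=\frac1N\sum_{i=1}^N\sigma_i\xi_i^\mu. \tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm, and $m_N(\sigma)$ is called the overlap vector.

For independent unbiased patterns the equilibrium picture was predicted in [AGS85]. It was proved by Bovier, Gayrard and Picco, first for $M=o(N)$ [BGP94] and then for small $M/N$ [BGP95]; see also [T98]. Below the critical temperature the overlap vector has one large component, and a small external field decides which one. Mixtures of several patterns occur as local minima of higher energy [Ga25].

Löwe [Lö98] proposed to let $\mu\mapsto\xi_i^\mu$ be a Markov chain, as a simple model of a film, and studied the stability of the individual patterns. Later work treats, for instance, spatial correlations [DI22] and independent finite groups of correlated patterns [CK26], [St26]. For fixed $M$ the free energy is given by a finite-dimensional variational problem (see [Co89]), but this does not tell us what happens to its solutions when the film becomes long. The closest phenomena in the literature are the correlated attractors of [GTA93] and the attractors for morph sequences of [BPST06]. The former arise from independent patterns and a modified learning rule, and both were studied by numerical and physical methods.

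We keep Löwe's model and ask a different question: *which states does the network prefer when it has been shown a long film?* They need not be the patterns. For strong correlations, the majority vote of three consecutive patterns already has lower energy than a pattern. The covariance even suggests that nothing is remembered at all. Its largest spectral values belong to vectors spread over the whole film, and for Gaussian patterns with this covariance every single overlap tends to zero along the maximizing sequences of the variational problem (Remark 2.5).

We prove that for binary patterns this never happens below the critical temperature. The overlap always concentrates on one window of consecutive patterns, which we call a scene. No assumption on the strength of the correlation or on the distance from the critical temperature is needed. To our knowledge, the equilibrium states of this model with a growing number of patterns have not been described before.

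The problem is one of concentration compactness [Li84]: the overlap might spread out, or split into distant pieces. The nonlinearity is the expectation of a function of an infinite sum of dependent spins, so distant pieces continue to interact. We exclude splitting by a rearrangement inequality for weighted sums of Markov spins, and spreading by means of their fourth cumulant. The mechanism is analogous to self-trapping in the one-dimensional discrete nonlinear Schrödinger equation [W99].

Section 2 describes the setup and states the results. Section 3 collects the auxiliary lemmas, and Section 4 contains the proofs. No result of [Lö98] is used.

## 2 The Setup and the Main Results

Let $(\xi^\mu)_{\mu\in\mathbb Z}$ be the stationary Markov chain on $\{-1,+1\}$ which keeps its value with probability $p\in(\frac12,1)$. The rows $\xi_i=(\xi_i^\mu)_\mu$ are independent copies of it, and the network stores the patterns with $1\le\mu\le M$. We put

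$$\rho=2p-1,\qquad \chi=\frac{1+\rho}{1-\rho},\qquad \beta_c=\frac1\chi .$$

Thus $E\xi^\mu\xi^\nu=\rho^{|\mu-\nu|}$, and $\chi$ is comparable to the correlation length of the film. The case $p<\frac12$ reduces to ours, since multiplying $\xi^\mu_i$ by $(-1)^\mu$ does not change (1). Vectors in $\mathbb R^M$ are extended by zeros to elements of $\ell^2=\ell^2(\mathbb Z)$.

A *cue* of strength $h$ for pattern $\nu$ changes the Hamiltonian to $H_N^{h,\nu}=H_N-hNm_N^\nu$. We call a set $B$ of configurations *$c$-negligible* for a Hamiltonian $H$ if

$$\sum_{\sigma\in B}e^{-\beta H(\sigma)}\le e^{-cN}\sum_\sigma e^{-\beta H(\sigma)}\quad(\beta<\infty),\qquad \min_BH\ge\min H+cN\quad(\beta=\infty).$$

Let $\varphi(x)=\varphi_\beta(x)=\beta^{-1}\log\cosh\beta x$, with $\varphi_\infty(x)=|x|$. For $m\in\ell^2$ define

$$S(m)=\sum_\mu m_\mu\xi^\mu,\qquad \Psi(m)=E\varphi(S(m))-\tfrac12\|m\|^2,\qquad F=\sup_{\ell^2}\Psi .$$

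Let $\mathcal M$ be the set of maximizers of $\Psi$. It is invariant under shifts of $\mathbb Z$, and it is not clear a priori that it is non-empty.

**Theorem 2.1** *Let $0<\rho<1$. If $\beta\le\beta_c$, then $\mathcal M=\{0\}$. If $\beta_c<\beta\le\infty$, then $F>0$ and the following assertions hold.*

1. *Every sequence with $\Psi(m^{(k)})\to F$ has, after suitable shifts, a subsequence converging in $\ell^2$. In particular, $\mathcal M$ is non-empty and compact modulo shifts.*
2. *If $m\in\mathcal M$, then $m$ or $-m$ is strictly positive and unimodal, and $\rho\le m_{\mu+1}/m_\mu\le1/\rho$ for all $\mu$.*

For $\beta>\beta_c$ we call the elements of $\mathcal M$ *scenes* and put $m_*=\max_{m\in\mathcal M}\|m\|_\infty>0$. By compactness, for every $\delta>0$ there is an $R$ such that every scene has norm at most $\delta$ outside some window of length $R$. The next theorem says that the scenes are the equilibrium states of the network.

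**Theorem 2.2** *Let $0<\rho<1$, $\beta_c<\beta\le\infty$ and $0<\delta\le1$.*

1. *There are $\alpha,c,M_0>0$ such that for $M_0\le M\le\alpha N$, with probability at least $1-2e^{-cN}$, the set $\{\sigma:\operatorname{dist}(m_N(\sigma),\mathcal M)>\delta\}$ is $c$-negligible for $H_N$.*
2. *For every sufficiently small $h>0$ there are $\alpha,c,R>0$ such that for $M\le\alpha N$, with probability at least $1-2e^{-cN}$, simultaneously for all $R<\nu\le M-R$, the set*
$$\{\sigma:\operatorname{dist}(m_N(\sigma),\mathcal M)>\delta\ \text{ or }\ |m_N^\nu(\sigma)-m_*|>\delta\}$$
*is $c$-negligible for $H_N^{h,\nu}$.*
3. *If $M\to\infty$ and $M/N\to0$, then $(\beta N)^{-1}\log\big(2^{-N}\sum_\sigma e^{-\beta H_N(\sigma)}\big)\to F$ almost surely. For $\beta=\infty$ the left hand side is read as $-\min H_N/N$.*

One might expect the memory to fade as $\rho\to1$. It does not: the scenes become longer, but neither their height nor the admissible load tends to zero.

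**Theorem 2.3** *For every $b>1$ there is $c=c(b)>0$ such that the following holds for all $0<\rho<1$ and $b\beta_c\le\beta\le\infty$.*

1. *Every scene satisfies $\|m\|_\infty\ge c$. The number of $\mu$ with $|m_\mu|\ge\frac12\|m\|_\infty$ lies between $\chi/4$ and $\chi/c$.*
2. *There is $M_0=M_0(\rho,\beta)$ such that for $M_0\le M\le cN$, with probability at least $1-2e^{-cN}$, the set $\{\sigma:\max_\mu|m_N^\mu(\sigma)|<c\}$ is $c$-negligible for $H_N$.*

Near the critical point the scenes can be computed.

**Theorem 2.4** *Fix $0<\rho<1$ and let $\beta=(1+\varepsilon)\beta_c$ with $\varepsilon\downarrow0$. Put*

$$a^2=\frac{3\chi^2-1}{6(\chi^2-1)},\qquad \ell=\frac{3\chi(\chi^2-1)}{3\chi^2-1},\qquad B=\frac{(3\chi^2-1)^2}{216\,\chi(\chi^2-1)} .$$

*Then $F=\frac\chi4\varepsilon^2+(B-\frac{5\chi}{12})\varepsilon^3+o(\varepsilon^3)$. Uniformly over positive scenes $m$,*

$$\inf_{x\in\mathbb R}\ \sup_\mu\Big|m_\mu-\frac{a\varepsilon}{\cosh(\varepsilon(\mu-x)/\ell)}\Big|=o(\varepsilon).$$

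For independent patterns the overlap is asymptotic to $\sqrt{3\varepsilon}$. Any positive correlation thus changes the critical exponent of the largest overlap from $\frac12$ to $1$.

**Remark 2.5** (a) Scenes are in general not patterns. A pattern has the limiting overlap profile $\rho^{|\mu|}$. The majority of three consecutive patterns has overlap $\frac12(1+2\rho-\rho^2)$ at $\mu=0$ and $\frac12(1+\rho^2)\rho^{|\mu|-1}$ elsewhere. The second squared norm exceeds the first by $\frac14(1-\rho^2)(4\rho-1-\rho^2)$, which is positive for $\rho>2-\sqrt3$.

(b) Theorem 2.1 fails for Gaussian patterns with the same covariance. For them $E\varphi(S(m))$ is a strictly increasing function of $\operatorname{Var}S(m)$. By (2) below, for $\beta>\beta_c$ there is then no maximizer, and $\|m\|_\infty\to0$ along every maximizing sequence.

## 3 Preliminaries

Write $(\nabla m)_\mu=m_{\mu+1}-m_\mu$, let $\Delta$ be the discrete Laplacian, and put $D=(\chi^2-1)/4$. The covariance operator $\Gamma=(\rho^{|\mu-\nu|})$ equals $\chi(1-D\Delta)^{-1}$, so $\chi^{-1}\le\Gamma\le\chi$. With $s(m)^2=\operatorname{Var}S(m)$ we have

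$$Q(m):=\chi\|m\|^2-s(m)^2=D\langle\nabla m,\Gamma\nabla m\rangle,\qquad \frac D\chi\|\nabla m\|^2\le Q(m)\le\chi D\|\nabla m\|^2. \tag{2}$$

In particular, $\Psi$ is continuous and $\Psi(m)\le\sqrt\chi\|m\|-\frac12\|m\|^2$.

Suppose that $X$ depends on the spins in an interval, $X'$ depends on the spins at distance at least $n$ from it, and $|X|,|X'|\le1$. Coupling the chain on both sides of the interval gives

$$|EXX'-EX\,EX'|\le4\rho^n. \tag{3}$$

Throughout, $G$ is a standard Gaussian variable and $S'$ is formed from a copy of the chain, both independent of everything else. In this section $c$ and $C$ are universal constants unless stated otherwise.

We begin with the rearrangement inequality. Let $\theta$ be a reflection of $\mathbb Z$ in an integer or half-integer, and let $\Lambda$ be the set of sites strictly on one side of its center. The *polarization* $m^\Lambda$ of $m\ge0$ puts the larger of $m_\mu,m_{\theta\mu}$ at $\mu\in\Lambda$ and the smaller at $\theta\mu$. The *rearrangement* $m^*$ lists the numbers $|m_\mu|$ in decreasing order along $0,1,-1,2,-2,\dots$. Polarization goes back at least to [BT76], and the folding of the chain used below is in the spirit of [MMS77]. Put

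$$\Phi(y,x)=\tfrac12\big(\varphi(y+x)+\varphi(y-x)\big).$$

This function is even and convex in $x$, and $\partial_x\Phi(y,x)\ge\varphi'(x-|y|)>0$ for $x>|y|$.

**Lemma 3.1**

1. *We have $\Psi(m)\le\Psi(|m|)$, with strict inequality if $m$ takes both signs.*
2. *Let $m\ge0$ and $d=m-m\circ\theta$. For a finite interval $I\subset\Lambda$ let $E_I=\{\xi=1\text{ on }I,\ \xi=-1\text{ on }\theta I\}$ and $Y=\sum_{\mu\notin I\cup\theta I}m_\mu\xi^\mu$. Then, with some $c_\rho>0$,*
$$\Psi(m^\Lambda)-\Psi(m)\ge c_\rho^{|I|+1}\,E\Big[1_{E_I}\Big(\Phi\big(Y,\textstyle\sum_I|d_\mu|\big)-\Phi\big(Y,|\sum_Id_\mu|\big)\Big)\Big]\ge0. \tag{4}$$
*If the center of $\theta$ is a half-integer and $d$ takes both signs on $\Lambda$, then $\Psi(m^\Lambda)>\Psi(m)$.*
3. *We have $\Psi(m)\le\Psi(m^*)$. For finitely supported $m$, the weak inequalities between the values of $\Psi$ hold with any convex function in place of $\varphi$.*

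**Proof:** By continuity it suffices to prove the weak inequalities for finitely supported $m$. We use the Fortuin–Kasteleyn representation of the chain. Open each bond independently with probability $\rho$, and give the resulting blocks $A$ independent fair signs $\epsilon_A$. Given the spins, the bonds are independent, and a bond between equal spins is open with probability $2\rho/(1+\rho)$.

Now $S(m)=\sum_A\epsilon_A\sum_{\mu\in A}m_\mu$. Increasing the modulus of the coefficient of a fair sign increases the expectation of a convex function. This gives the weak inequality in 1.

For 2, condition on the set $W=\{\mu\in\Lambda:\xi^\mu\ne\xi^{\theta\mu}\}$ and on the spins outside $W\cup\theta W$. A bond inside $W$ and its mirror image together have weight $p^2$ or $(1-p)^2$, according as the two spins in $W$ agree or not. For a bond leaving $W$, this weight does not depend on the spin in $W$. Hence the spins on the components of $W$ form independent symmetric Markov chains with correlation $2\rho/(1+\rho^2)$. Represent these chains by blocks. Then

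$$S(m)=X+\sum_A\epsilon_A\sum_{\mu\in A}d_\mu,\qquad S(m^\Lambda)=X+\sum_A\epsilon_A\sum_{\mu\in A}|d_\mu|,$$

where $X$ is determined by the conditioning. Replace the coefficients one at a time, starting with $I$ if $I$ is a block. That first step gains the difference of the two values of $\Phi$ in (4), and no later step loses anything. Given any spin configuration in $E_I$, the interval $I$ is a block with probability at least $c_\rho^{|I|+1}$. This proves (4).

For strictness let $I$ consist of the $k$ sites of $\Lambda$ nearest to the center, so that $I\cup\theta I$ is an interval. For large $k$ we have $\sum_I|d_\mu|>|\sum_Id_\mu|$. The Markov property and spin-flip symmetry give

$$E[Y^2\mid E_I]\le2\chi\sum_{\mu\notin I\cup\theta I}m_\mu^2\longrightarrow0 .$$

So $|Y|<\sum_I|d_\mu|$ with positive probability on $E_I$, and the middle term of (4) is positive. Strictness in 1 follows in the same way, using the original blocks, $d=m$, $I=[-k,k]$ and the event $\{\xi=1\text{ on }I\}$.

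For 3, start from $|m|$ and polarize repeatedly towards the point $\frac14$. Each step that changes the vector decreases $\sum_\mu m_\mu|\mu-\frac14|$, and only finitely many vectors can occur. Any two sites are exchanged by some reflection, so the process ends at $m^*$. $\square$

Next we study $K(m)=3s(m)^4-ES(m)^4$, the negative of the fourth cumulant.

**Lemma 3.2** *Let $m\ge0$, $s=s(m)$, $K=K(m)$ and $U=\chi(3\chi^2-1)$.*

1. *We have $0\le K\le3\chi^3\|m\|_\infty^2\|m\|^2$ and $|K-U\|m\|_4^4|\le C_\rho\|\nabla m\|\,\|m\|\,\|m\|_\infty^2$.*
2. *We have $|ES(m)^6-15s^6|\le15s^2K$ and, for real $t$,*
$$\big|Ee^{itS(m)}-e^{-s^2t^2/2}(1-Kt^4/24)\big|\le CK^{3/2}t^6. \tag{5}$$
*Moreover, $Ee^{S(n)}\le e^{\chi\|n\|^2/2}$ for all $n\in\ell^2$.*
3. *Let $L\ge\chi$ be an integer, and let $n_\mu=n_0(1-|\mu|/2L)_+$ with $n_0>0$ and $\|n\|^2=v$. Then $Q(n)\le\chi^3v/L^2$ and $c\chi^3v^2/L\le K(n)\le C\chi^3v^2/L$.*

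**Proof:** For $i\le j\le k\le l$ we have $E\xi^i\xi^j\xi^k\xi^l=\rho^{j-i+l-k}$. Hence $K=\sum\omega(i,j,k,l)m_im_jm_km_l$, where $\omega$ is symmetric and equals $2\rho^{l-i+k-j}$ on ordered quadruples.

The sum $\sum_{j,k,l}\omega(0,j,k,l)$ is minus the fourth derivative at zero of the pressure of the chain in a constant field $t$. The first derivative of this pressure is $\chi\sinh t/\sqrt{1+\chi^2\sinh^2t}$, so the sum equals $U$. Hölder's inequality gives $K\le U\|m\|_4^4$. For the second claim in 1, replace $m_j,m_k,m_l$ by $m_i$ one at a time, and use $\|m_{\cdot+r}-m\|\le|r|\,\|\nabla m\|$ and the exponential decay of $\omega$.

For 2, first let $m$ have finite support. The even entire function $Ee^{zS(m)}$ has exponential type, and by the Lee–Yang theorem all its zeros are imaginary. Therefore, as in [N75],

$$Ee^{zS(m)}=\prod_j(1+a_jz^2),\qquad a_j\ge0,\quad 2\sum a_j=s^2,\quad12\sum a_j^2=K .$$

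The sixth moment is $15s^6-15s^2K+240\sum a_j^3$, and $240\sum a_j^3\le10s^2K$. If $Kt^4\le1$, then $a_jt^2\le\frac12$, and (5) follows by expanding $\log(1-a_jt^2)$ and using $\sum a_j^3\le(\sum a_j^2)^{3/2}$. If $Kt^4>1$, then (5) is trivial. The product formula and Lemma 3.1 give the exponential bound. This bound lets us pass to infinite supports.

In 3 we have $v/4L\le n_0^2\le2v/L$ and $\|\nabla n\|^2=n_0^2/L$, which gives both upper bounds. For the lower bound keep only the terms with $i\in[-L,0]$ and $j,k,l\in[i,i+\chi/4]$. There are at least $L(\chi/4)^3$ of them. Since $\rho^r\ge\frac12$ for integers $0\le r\le\chi/4$, each is at least $\frac12(n_0/2)^4$. $\square$

Overlap which spreads out acts like an independent Gaussian variable. We therefore introduce

$$\Psi(m,v)=E\varphi\big(S(m)+\sqrt{\chi v}\,G\big)-\tfrac12(\|m\|^2+v),\qquad F_0=\max_{v\ge0}\Psi(0,v).$$

**Lemma 3.3** *Let $Y$ be integrable and independent of the other variables.*

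1. *For $m\ge0$ we have $|E\varphi(Y+S(m))-E\varphi(Y+s(m)G)|\le CK(m)^{1/4}$.*
2. *Suppose that $m$ vanishes outside $[-R,R]$ and $n$ vanishes on $[-2R,2R]$. Then replacing $S(n)$ by $S'(n)$ changes $E\varphi(Y+S(m)+S(n))$ by at most $C(s(m)+s(n))\rho^{R/2}$.*
3. *For all $m,n\in\ell^2$ and $v\ge0$,*
$$E\varphi\big(S(m)+S'(n)+\sqrt{\chi v}\,G\big)-\tfrac12(\|m\|^2+\|n\|^2+v)\le F .$$
4. *Let $f(u)=E\varphi(S(m)+\sqrt u\,G)$. If $u=\chi v>0$ and $f''(u)\le0$, then for all $\lambda\ge1$*
$$F\ge\Psi(m,v)+c\lambda^{-1}u^2|f''(u)|-C\lambda^{-3/2}\sqrt u. \tag{6}$$

**Proof:** The Fourier transform of $\cosh^{-2}$ yields

$$\varphi_\beta(x)=\int_0^\infty(1-\cos tx)\,w_\beta(t)\,dt,\qquad w_\beta(t)=\frac1{\beta t\sinh(\pi t/2\beta)}\le w_\infty(t)=\frac2{\pi t^2}, \tag{7}$$

and $w_\beta$ increases with $\beta$. In 1 the two characteristic functions differ by at most $C\min(1,Kt^4)$, by (5). In 2 they differ by at most $\min(4\rho^R,(s(m)+s(n))^2t^2)$, by (3). Integration against $w_\infty$ proves both claims.

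For 3 we may take $m$ and $n$ finitely supported. Add to $m$ a distant translate of the vector in Lemma 3.2.3. Let first the distance and then $L$ tend to infinity. By 2 and 1 this gives $\Psi(m,v)\le F$. Now apply this inequality to the sum of $m$ and a distant translate of $n$, and use 2 again.

For 4 take $n$ as in Lemma 3.2.3, with $\|n\|^2=v/2$ and $L=\lceil\lambda\chi\rceil$. Then $cu^2/\lambda\le K(n)\le Cu^2/\lambda$ and $0\le u/2-s(n)^2\le u/\lambda^2$. By (5),

$$Ee^{itS(n)}=e^{-ut^2/4}\big(1-K(n)t^4/24\big)+O\big(\lambda^{-3/2}(ut^2+u^3t^6)\big).$$

By (7), $f$ is smooth on $(0,\infty)$, and

$$f''(u)=-\frac14\int_0^\infty t^4e^{-ut^2/2}\,Ee^{itS(m)}\,w_\beta(t)\,dt. \tag{8}$$

Consequently

$$E\varphi\big(S(m)+S'(n)+\sqrt{u/2}\,G\big)=f(u)-\tfrac16K(n)f''(u)+O(\lambda^{-3/2}\sqrt u),$$

and 3 gives (6). $\square$

**Lemma 3.4** *Let $\psi$ be even, convex and Lipschitz, and let $\psi'$ be the mean of its one-sided derivatives. If $m\ge0$ maximizes $E\psi(S(m))-\frac12\|m\|^2$ over $\ell^2$, then*

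$$m_\mu=E[\xi^\mu\psi'(S(m))],\qquad m_{\mu\pm1}\ge\rho\,m_\mu .$$

**Proof:** Write $S=S(m)$. By convexity, $m$ also maximizes $n\mapsto E[\psi'(S)S(n)]-\frac12\|n\|^2$, which gives the equation. Hence

$$m_{\mu+1}-\rho m_\mu=E\big[\operatorname{Cov}\big(\xi^{\mu+1},\psi'(S)\mid\xi^\nu,\ \nu\le\mu\big)\big].$$

This is non-negative, because the chain is stochastically monotone and $\psi'(S)$ is increasing in the spins. Reversibility gives the other inequality. $\square$

The next lemma uses nested neighborhoods, as in Stein's method for locally dependent variables.

**Lemma 3.5** *Let $m\ge0$ and $S=S(m)$. Let $g$ be bounded and smooth with bounded derivatives, and suppose that $Eg^{(k)}(S)=0$ for $0\le k<r$. Let $j\ge0$ and $n\ge1$ be integers. Suppose that $|X|\le1$ depends only on the spins with $|\nu-\mu|\le jn$, and that*

$$\sum_{|\nu-\mu|\le(j+r)n}m_\nu\le\delta,\qquad 0<\delta\le1 .$$

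*Then $|E[Xg(S)]|\le C_{g,r}(\delta^r+\rho^n)$.*

**Proof:** We use induction on $r$, the case $r=0$ being trivial. Put $T=\sum_{|\nu-\mu|\le(j+1)n}m_\nu\xi^\nu$, so that $|T|\le\delta$. Then

$$g(S-T)=g(S)+\sum_{k=1}^{r-1}\frac{(-T)^k}{k!}g^{(k)}(S)+O(\delta^r).$$

Apply the induction hypothesis to $g^{(k)}$ and $X(T/\delta)^k$, with $r-k$ and $j+1$ in place of $r$ and $j$. This gives

$$E[Xg(S)]=E[Xg(S-T)]+O(\delta^r+\rho^n).$$

For $X=1$ it shows that $Eg(S-T)=O(\delta^r+\rho^n)$. By (3), $E[Xg(S-T)]=EX\,Eg(S-T)+O(\rho^n)$, and the claim follows. $\square$

The last lemma connects $\Psi$ with the network. Write $\Psi^{h,\nu}(m)=\Psi(m)+hm_\nu$.

**Lemma 3.6** *For $0<\tau\le1$ there are $\alpha,c>0$, depending only on $\tau$, with the following property. Let $\beta>\beta_c$ and $M\le\alpha N$. With probability at least $1-2e^{-cN}$, for all $\nu\le M$, all $h\in[0,1]$ and all $m^\circ\in\mathbb R^M$ with $\|m^\circ\|\le3\sqrt\chi$, the set*

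$$B=\{\sigma:\Psi^{h,\nu}(m_N(\sigma))\le\Psi^{h,\nu}(m^\circ)-h^2/2-4\tau\chi\}$$

*is $c$-negligible for $H_N^{h,\nu}$.*

**Proof:** Let $\Theta$ be the supremum of $|N^{-1}\sum_i\varphi(m\cdot\xi_i)-E\varphi(S(m))|$ over $m\in\mathbb R^M$ with $\|m\|\le3\sqrt\chi$. The function $\varphi$ is 1-Lipschitz and vanishes at zero. Symmetrization and the contraction principle [LT91, Theorem 4.12] therefore give, with independent fair signs $\epsilon_i$ and $\lambda>0$,

$$Ee^{\lambda N\Theta}\le E\exp\Big(12\lambda\sqrt\chi\,\Big\|\sum_i\epsilon_i\xi_i\Big\|\Big)\le5^Me^{288\lambda^2\chi^2N}.$$

The second step uses a $\frac12$-net of the unit sphere of $\mathbb R^M$ and Lemma 3.2.2. Hence $P(\Theta>\tau\chi)\le5^Me^{-\tau^2N/1152}$.

We work on the event that $\Theta\le\tau\chi$ for both $\varphi_\beta$ and $\varphi_\infty$. On it,

$$\|m_N(\sigma)\|\le\sup_{\|e\|=1}\frac1N\sum_i|e\cdot\xi_i|\le2\sqrt\chi .$$

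Write $H=H_N^{h,\nu}$. Completing the square in two ways, for every $m\in\mathbb R^M$ we have

$$-H/N=\langle m,m_N\rangle-\tfrac12\|m\|^2+hm_N^\nu+\tfrac12\|m-m_N\|^2,$$

$$-H/N\ge\langle m,m_N\rangle-\tfrac12\|m\|^2+hm_\nu-\tfrac12h^2 .$$

The set $m_N(B)$ contains a $\frac12\tau\sqrt\chi$-net of itself with at most $(9/\tau)^M$ points. Use the identity at the nearest net point and the inequality at $m^\circ$. For $\beta<\infty$, summation over $\sigma$ gives

$$2^{-N}\sum_{\sigma\in B}e^{-\beta H}\le(9/\tau)^M\exp\Big(\beta N\big[\max_B\Psi^{h,\nu}(m_N)+2\tau\chi\big]\Big), \tag{9}$$

$$2^{-N}\sum_\sigma e^{-\beta H}\ge\exp\Big(\beta N\big[\Psi^{h,\nu}(m^\circ)-h^2/2-\tau\chi\big]\Big). \tag{10}$$

Since $\beta\chi>1$, the ratio is at most $(9/\tau)^Me^{-\tau N}$, and it remains to choose $\alpha$ small.

For $\beta=\infty$, the identity at $m=m_N(\sigma)$ gives $-H(\sigma)/N\le\Psi^{h,\nu}(m_N(\sigma))+\tau\chi$. The inequality at $\sigma_i=\operatorname{sgn}(m^\circ\cdot\xi_i)$ bounds $-\min H/N$ below by the square bracket in (10). $\square$

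## 4 Proofs

**Proof of Theorem 2.1:** If $\beta\le\beta_c$, then $\varphi(x)<\beta x^2/2$ for $x\ne0$ gives $\Psi(m)<0$ for $m\ne0$. If $\beta>\beta_c$, then $F\ge F_0>0$ by Lemma 3.3.3 and an expansion at $v=0$.

Let $m^{(k)}$ be a maximizing sequence. It is bounded in $\ell^2$. The first two steps below hold for every $\beta$ and show that its rearrangements have a convergent subsequence.

*Step 1: the limit of the rearrangements.* By Lemma 3.1, $n^{(k)}=(m^{(k)})^*$ is also maximizing, and monotonicity gives $n^{(k)}_\mu\le C|\mu|^{-1/2}$ for $\mu\neq0$. Along a subsequence, $n^{(k)}$ converges pointwise to some $m=m^*$, and $\|n^{(k)}\|^2\to\|m\|^2+v$ with $v\ge0$.

Split $n^{(k)}$ into its parts on $\{|\mu|\le R\}$, $\{R<|\mu|\le2R\}$ and $\{|\mu|>2R\}$. Let first $k$ and then $R$ tend to infinity. The middle part tends to zero in norm. The outer part decouples from the inner one by Lemma 3.3.2. Its cumulant $K$ is $O(1/R)$, so by Lemma 3.3.1 its contribution can be replaced by a Gaussian variable of variance at most $\chi v+o(1)$. Since $E\varphi(Y+sG)$ increases with $s$, we get $F\le\Psi(m,v)$. By Lemma 3.3.3, the pair $(m,v)$ therefore maximizes $\Psi(\cdot,\cdot)$.

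*Step 2: the overlap does not spread.* We show that $v=0$. Suppose that $u=\chi v>0$, and let $f$ be as in Lemma 3.3.4. The function $x\mapsto f(x)-x/2\chi$ is maximal at $u$, so $f'(u)=1/2\chi$ and $f''(u)\le0$.

If $f''(u)<0$, then (6) with large $\lambda$ contradicts $\Psi(m,v)=F$. Hence $f''(u)=0$. By (8) this forces $m\ne0$. Since $u$ is an interior maximum, it also forces $f'''(u)=0$.

Put $S=S(m)$, $\psi(x)=E\varphi(x+\sqrt u\,G)$ and $g=\psi''-1/\chi$. The function $g$ and all its derivatives are bounded, also for $\beta=\infty$. We have $E\psi^{(2j)}(S)=2^jf^{(j)}(u)$, and the odd derivatives have mean zero by symmetry. Thus

$$Eg^{(j)}(S)=0\qquad(0\le j\le5). \tag{11}$$

Lemma 3.4 applies to $\psi$. So $m$ is strictly positive, and $(\Gamma^{-1}m)_\mu=E[\zeta^\mu\psi'(S)]$, where

$$\zeta^\mu=\frac{(1+\rho^2)\xi^\mu-\rho(\xi^{\mu-1}+\xi^{\mu+1})}{1-\rho^2}.$$

We have $E\zeta^\mu\xi^\mu=1$, and $\zeta^\mu$ has conditional mean zero given all spins other than $\xi^\mu$. In particular, $E[\zeta^\mu\psi'(S-m_\mu\xi^\mu)]=0$. Taylor expansion around $S$ yields

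$$(\Gamma^{-1}m)_\mu-\frac{m_\mu}\chi=-\sum_{k=1}^6\frac{(-m_\mu)^k}{k!}E\big[\zeta^\mu(\xi^\mu)^kg^{(k-1)}(S)\big]+O(m_\mu^7).$$

The left hand side equals $-(D/\chi)(\Delta m)_\mu$.

Let $\mu\to+\infty$. By (11), Lemma 3.5 applies to the $k$-th term with $r=7-k$, $j=1$ and $n=\lceil3\log\mu/|\log\rho|\rceil$. We may take $\delta=O(\mu^{-1/2}\log\mu)$, and $m_\mu\le\delta$. We obtain

$$|(\Delta m)_\mu|\le C\,m_\mu\,\mu^{-3}\log^6\mu$$

with a constant independent of $\mu$. On the positive half-line $m$ decreases to zero. Summing twice therefore gives

$$m_\mu=\sum_{\nu>\mu}(\nu-\mu)(\Delta m)_\nu\le C\,m_\mu\sum_{\nu>\mu}\nu^{-2}\log^6\nu .$$

For large $\mu$ this contradicts $m_\mu>0$. Hence $v=0$, and $n^{(k)}\to m$ in $\ell^2$ along our subsequence.

*Step 3: the overlap does not split.* Let $\beta>\beta_c$. Precompactness of $|m^{(k)}|$ implies that of $m^{(k)}$, so we may assume $m^{(k)}\ge0$. Shift each vector so that its maximum $A_k$ is at $0$. Since the rearrangements converge, the entries below $\eta$ have uniformly small norm as $\eta\to0$. It thus suffices to show that, for each $\eta>0$, the sets $\{\mu:m_\mu^{(k)}\ge\eta\}$ are bounded uniformly in $k$.

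Suppose they are not. After reflecting and passing to a subsequence, there are $y_k\to\infty$ with $m^{(k)}_{y_k}\ge\eta$. Fix $J$ with $\sup_k\|m^{(k)}\|^2\le J(\eta/8)^2$. For large $k$ there is $1\le j\le J$ such that $m^{(k)}$ is at most $\eta/8$ at both $j$ and $y_k+j$.

Apply (4) with $\theta\mu=y_k+j-\mu$, with $\Lambda$ the left half-line, and with $I=[0,j]$. Then $d_0\ge A_k-\eta/8$ and $d_j\le-7\eta/8$. As $A_k\ge\eta$, this gives

$$\sum_I|d_\mu|\ge A_k+\tfrac34\eta,\qquad\sum_I|d_\mu|-\Big|\sum_Id_\mu\Big|\ge\tfrac74\eta .$$

On $\{|Y|\le A_k\}$ the difference of the two values of $\Phi$ in (4) is consequently at least $\frac\eta4\varphi'(\frac\eta2)$.

It remains to bound $P(E_I,|Y|\le A_k)$ from below. Given all other spins, each value of a spin has probability at least $q=(1-p)^2/(p^2+(1-p)^2)$. Thus $P(E_I)\ge q^{2J+2}$. Remove from $Y$ the $r$ terms with the largest coefficients, and call the rest $Y'$. Since the rearrangements converge, Chebyshev's inequality gives an $r$, independent of $k$, such that

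$$P(|Y'|>\eta)\le\tfrac12q^{2J+2}.$$

If $|Y'|\le\eta$, add the $r$ removed terms one by one, each with sign opposite to the current sum. The sum then stays in $[-A_k,A_k]$. Given the other spins, this choice of signs has probability at least $q^r$. Hence

$$P(E_I,|Y|\le A_k)\ge\tfrac12q^{2J+2+r}.$$

Polarization thus increases $\Psi(m^{(k)})$ by an amount bounded away from zero. This is impossible for a maximizing sequence, and assertion 1 follows.

*Step 4: the shape.* Let $m\in\mathcal M$. By Lemma 3.1.1 we may assume $m\ge0$. Lemma 3.4 gives strict positivity and the bounds on the ratios.

Let $x\le x'$ be the leftmost and rightmost points at which $m$ is maximal. Suppose that $m_\mu<m_{\mu+1}$. The strict inequality in Lemma 3.1.2 forces $m_{\mu-j}\le m_{\mu+1+j}$ for all $j\ge0$. So either $x>\mu$, or $2\mu+1-x$ is also a maximum point. In both cases $x+x'\ge2\mu+1$. Symmetrically, $m_\nu>m_{\nu+1}$ implies $x+x'\le2\nu+1$. Every strict ascent therefore precedes every strict descent, and $m$ is unimodal. $\square$

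**Proof of Theorem 2.2:** By Theorem 2.1 there is $\gamma>0$ such that $\Psi(m)\le F-\gamma$ whenever $\operatorname{dist}(m,\mathcal M)\ge\delta/2$. Scenes have norm at most $2\sqrt\chi$. For large $M$, a shifted and truncated scene gives $m^\circ\in\mathbb R^M$ with $\Psi(m^\circ)\ge F-\gamma/2$. Lemma 3.6, with $h=0$ and $4\tau\chi\le\gamma/2$, proves 1.

For 2 let $h\le\min(\delta,\gamma/2)$. We claim that every $\sigma$ in the given set satisfies

$$\Psi^{h,\nu}(m_N(\sigma))\le F+hm_*-h\delta .$$

If $\operatorname{dist}(m_N,\mathcal M)\ge\delta/2$, the left hand side is at most $F-\gamma+h\le F-h$. Otherwise $m_N^\nu<m_*+\delta/2$, so membership in the set means $m_N^\nu<m_*-\delta$. The claim holds in both cases.

Now take a scene with entry $m_*$ at $\nu$, and truncate it to $[\nu-R,\nu+R]$. For large $R$ the result $m^\circ$ satisfies $\Psi^{h,\nu}(m^\circ)\ge F+hm_*-h\delta/4$. Since $h^2/2\le h\delta/2$, Lemma 3.6 applies with $\tau=h\delta/16\chi$.

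The bound (9) holds for any set of configurations. Together with (10), their versions for $\beta=\infty$ and the Borel–Cantelli lemma, it gives 3 on letting $\tau\to0$. $\square$

**Proof of Theorem 2.3:** Constants in this proof depend only on $b$. We have $\varphi_\beta(\chi x)=\chi\varphi_{\beta\chi}(x)$ and $\beta\chi\ge b$. Therefore

$$\frac{F_0}\chi=\max_{x\ge0}\Big(E\varphi_{\beta\chi}(\sqrt x\,G)-\frac x2\Big)\ge c_0>0 .$$

The expression in brackets is at most $\sqrt x-x/2$, so a maximizer $x$ lies in $[c_0^2,4]$.

We use (6) with $m=0$, $v=\chi x$ and $u=\chi^2x$. Since $w_\beta(t/\chi)=\chi^2w_{\beta\chi}(t)\ge\chi^2w_b(t)$, formula (8) gives $u^2|f''(u)|\ge c\chi$. Also $\sqrt u\le2\chi$. A large $\lambda$, depending only on $b$, thus yields

$$F\ge F_0+c_1\chi. \tag{12}$$

On the other hand, every $m\in\ell^2$ satisfies

$$\Psi(m)\le F_0+C\chi\|m\|_\infty^{1/2}. \tag{13}$$

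Indeed, if $\|m\|>2\sqrt\chi$, then $\Psi(m)<0$. Otherwise $K(|m|)\le12\chi^4\|m\|_\infty^2$, and (13) follows from Lemmas 3.1.1 and 3.3.1.

By (12) and (13), every scene has $\|m\|_\infty\ge(c_1/C)^2$. Since $\|m\|^2\le4\chi$, this gives the upper bound on the width. The lower bound follows from $|m_{\mu\pm1}|\ge\rho|m_\mu|$ and $\rho^r\ge\frac12$ for integers $0\le r\le\chi/4$.

For 2, choose $M_0$ so large that a truncated scene $m^\circ\in\mathbb R^M$ has $\Psi(m^\circ)\ge F_0+\frac34c_1\chi$. If $\|m_N(\sigma)\|_\infty<(c_1/4C)^2$, then (13) gives $\Psi(m_N(\sigma))\le F_0+\frac14c_1\chi$. Lemma 3.6 applies with $h=0$ and $\tau=\min(1,c_1/8)$, and its constants depend only on $\tau$. $\square$

**Proof of Theorem 2.4:** Constants may now depend on $\rho$. Let $m\ge0$ with $v=\|m\|^2\le1$. We have

$$\varphi(x)=\frac{\beta x^2}2-\frac{\beta^3x^4}{12}+\frac{\beta^5x^6}{45}+O(x^8).$$

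Lemma 3.2.2 therefore gives $E\varphi(S(m))=E\varphi(s(m)G)+\beta^3K(m)/12+O(vK(m)+v^4)$. Using (2), we get

$$\Psi(m)=\Psi(0,v)-\Big(\frac\beta2+O(v)\Big)Q(m)+\Big(\frac{\beta^3}{12}+O(v)\Big)K(m)+O(v^4). \tag{14}$$

With $x=\beta^2\chi v$, the same Taylor expansion shows

$$\beta\Psi(0,v)=\frac{\varepsilon x}{2(1+\varepsilon)}-\frac{x^2}4+\frac{x^3}3+O(x^4). \tag{15}$$

The function $\Psi(0,\cdot)$ is concave by (8). Hence it is maximal at $v_\varepsilon=\chi\varepsilon+O(\varepsilon^2)$, and

$$F_0=\frac\chi4\varepsilon^2-\frac{5\chi}{12}\varepsilon^3+O(\varepsilon^4).$$

Now let $m$ be a positive scene. As $\varepsilon\to0$, such scenes form maximizing sequences for $\beta=\beta_c$, where $\mathcal M=\{0\}$. Steps 1 and 2 above show that $v\to0$.

Since $\|m\|_\infty^2\le\|m\|\,\|\nabla m\|$, we have $K(m)\le Cv^{3/2}\|\nabla m\|$. Thus (14) and (2) imply

$$0\le\Psi(m)-\Psi(0,v)\le-c\|\nabla m\|^2+Cv^{3/2}\|\nabla m\|+Cv^4\le Cv^3 .$$

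Together with (15) and $\Psi(m)\ge F_0$, this gives successively

$$v=O(\varepsilon),\qquad v=\chi\varepsilon+O(\varepsilon^{3/2}),\qquad\|\nabla m\|=O(\varepsilon^{3/2}),\qquad\|m\|_\infty=O(\varepsilon). \tag{16}$$

Put $\kappa=U/3\chi^3$. For any $m\ge0$ satisfying (16), formula (14) and Lemma 3.2.1 yield

$$\Psi(m)=\Psi(0,v)-\frac{Q(m)}{2\chi}+\frac\kappa4\|m\|_4^4+O(\varepsilon^4). \tag{17}$$

The limiting problem is to maximize

$$\mathcal E(y)=\frac\kappa4\int y^4-\frac D2\int(y')^2\qquad\text{over }y\in H^1(\mathbb R)\text{ with }\int y^2=\chi .$$

Its non-negative maximizers are the translates of the solitary wave $y_0(x)=a/\cosh(x/\ell)$, whose parameters are determined by $\kappa a^2\ell^2=2D$ and $2a^2\ell=\chi$. The maximal value is $D\chi/6\ell^2=B$. Moreover, every sequence with $\int y^2\to\chi$ and $\mathcal E(y)\to B$ is precompact in $H^1$ modulo translations [CL82].

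For a lower bound, insert into (17) the vector $\varepsilon y_0(\varepsilon\mu)$, normalized to have squared norm $v_\varepsilon$. Using $Q\le\chi D\|\nabla m\|^2$, we obtain $F\ge F_0+(B+o(1))\varepsilon^3$.

For an upper bound, let $m$ be a positive scene and put $\tilde m=\Gamma m/\chi$. A Fourier transform shows that

$$Q(m)/\chi=D\|\nabla\tilde m\|^2+\|m-\tilde m\|^2 .$$

In particular $\|m-\tilde m\|=O(\varepsilon^{3/2})$, and hence $\|m\|_4^4=\|\tilde m\|_4^4+O(\varepsilon^4)$. Let $y_\varepsilon$ interpolate the values $y_\varepsilon(\varepsilon\mu)=\tilde m_\mu/\varepsilon$ linearly. It is bounded in $H^1$, and $\int y_\varepsilon^2\to\chi$. By (17),

$$F\le F_0+(\mathcal E(y_\varepsilon)+o(1))\varepsilon^3 .$$

The two bounds force $\mathcal E(y_\varepsilon)\to B$, which gives the expansion of $F$. They also show that $y_\varepsilon$ converges, after translations, to $y_0$ in $H^1$ and hence uniformly. Since $\|m-\tilde m\|_\infty=o(\varepsilon)$, the assertion on the profile follows. $\square$

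We close with the limits of these results. They concern equilibrium, and give no rate of decay for the tails of a scene. We have also not shown that the scene is unique up to sign, shift and reflection. In particular, we do not know whether neighboring scenes are always separated by energy barriers of order $N$, or whether for some parameters a scene can slide along the film at no cost to leading order. Such barriers would turn Theorem 2.2 into a storage theorem for scenes in the sense of Newman [N88].
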